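# Sharp Iteration Complexity of Mini-Batch GNN Training in the Batch Size and the Fan-Out Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zheng, Su and Wu (2026) bound the number of mini-batch iterations that a one-layer ReLU graph neural network (GNN) of width $h$ needs to reach squared loss $\epsilon$. With batch size $b$ and fan-out size $\beta$, their bound is $O(n_{\rm train}h^2b^{5/2}\beta^{-1/2}\epsilon^{-1}\log(h^2/\epsilon))$. Their proof averages every gradient over the node features. We improve this theorem in three ways. 1) For the same dynamics, $\log_2\log(3h/\epsilon)+O(1)$ iterations suffice for every graph, $b$ and $\beta$. 2) For actual SGD on one fixed draw of $r$-dimensional features, the leading term is $\log(1/\epsilon)/\log(1+\min\{b,N\}/r)$, where $N\gtrsim r$ is an effective number of training nodes. On large sparse graphs, no step sizes improve this by more than a constant factor. 3) When the labels depend on neighbors that sampling omits, the optimal order on large regular graphs of degree $d$ becomes $rd/(b\beta\epsilon)$, for small squared angular error $\epsilon$.

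## 1 Introduction

A GNN can be trained on the whole graph or on sampled pieces of it. The pieces are controlled by the *batch size* $b$, which counts target nodes, and the *fan-out size* $\beta$, which counts the neighbors kept for each target (Hamilton et al., 2017). Setting both to their maximum gives full-graph training. Comparing the two approaches therefore requires knowing how convergence depends on $b$ and $\beta$.

**Existing Gaps.** Liu et al. (2026, Theorem 1) study a one-layer ReLU GNN with Gaussian features, Gaussian initialization and mean squared error (MSE). For $\beta=O(b^{3/4})$, they state that the expected training loss is at most $\epsilon$ after

$$T=O\big(n_{\rm train}h^2\,b^{5/2}\beta^{-1/2}\,\epsilon^{-1}\log(h^2/\epsilon)\big)\tag{1}$$

iterations. They infer that larger batches slow convergence. However, no lower bound supports the exponents in (1). The proof also makes two simplifications: it replaces each gradient by its expectation over the features, and it computes the labels from the sampled neighborhoods. *What is the true dependence on $b$ and $\beta$, with and without these simplifications?*

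**Challenges.** Actual SGD reuses one feature matrix, so its iterates depend on all the data. Nodes with common neighbors have dependent inputs, and degree normalization couples the rows of a batch. Moreover, a randomly initialized iterate can pass close to the origin, where the gradient is discontinuous.

**Contribution.**

▷ We replace (1) by $\lceil\log_2(5\log(3h/\epsilon))\rceil$ for the same dynamics, with no condition on $b$ or $\beta$ (Theorem 1).

▷ We prove global convergence of actual SGD on irregular graphs (Theorem 2). At the usual initialization scale, $O(d_{\max}r)$ training nodes suffice, which is optimal in the worst case. Lower bounds match the leading term of the iteration count (Theorem 3).

▷ We treat labels generated by the full graph. Under expected gradients, neighbor sampling only rescales the learned weights (Theorem 4). For actual SGD we obtain matching upper and lower bounds of order $rd/(b\beta\epsilon)$ (Theorem 5).

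## 2 Preliminaries

**Graph.** The graph is simple and undirected. It has $n$ nodes, degrees $d_i\le d_{\max}$, and an arbitrary set of $n_{\rm train}$ training nodes. A batch consists of $b$ training nodes drawn uniformly without replacement. Each batch node $i$ independently keeps a uniform subset of $k_i=\min\{\beta,d_i\}$ neighbors.

Let $\mathcal N_i$ consist of $i$ and its kept neighbors, and let $o_j$ count the batch nodes that keep $j$ as a neighbor. As in Liu et al., the normalized adjacency matrix $A\in\mathbb R^{b\times n}$ of the batch is

$$A_{ij}=\frac{\mathbf 1\{j\in\mathcal N_i\}}{\sqrt{(k_i+1)(o_j+1)}}.$$

We write $a_i$ for its rows and $s=\|A\|_F^2$. The batches $A_0,A_1,\dots$ are independent. Define

$$D_\beta=1+\max_j\sum_{i\sim j,\ i\text{ training}}\frac{k_i}{d_i},\qquad N=\frac{n_{\rm train}}{D_\beta},\qquad B=\min\{b,N\}.$$

We always have $D_\beta\le d_{\max}+1$. On regular graphs, $D_\beta\le\beta+1$.

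**GNN model.** The feature matrix $X\in\mathbb R^{n\times r}$, with $r\ge2$, has independent $\mathcal N(0,1)$ entries. The ground truth $W^*$ has unit rows $w_1^*,\dots,w_h^*$. The rows of $W_0$ are independent $\mathcal N(0,\kappa^2I)$ vectors with $\kappa>0$. Features, initialization and batches are independent. The batch loss is

$$\hat L(W,A)=\frac1b\sum_{j=1}^h\big\|(AXw_j)_+-(AXw_j^*)_+\big\|^2 .$$

Its expectation over $X$ at fixed $W$ is denoted $L(W,A)$. This is the loss analyzed in the proof of (1). For a standard Gaussian vector $g$, the identity $x_+=(x+|x|)/2$ and symmetry give

$$4\,\mathbb E\big(\langle g,w\rangle_+-\langle g,w^*\rangle_+\big)^2=\|w-w^*\|^2+\mathbb E\big(|\langle g,w\rangle|-|\langle g,w^*\rangle|\big)^2.$$

Therefore

$$\frac{s}{4b}\|W-W^*\|_F^2\le L(W,A)\le\frac{s}{2b}\|W-W^*\|_F^2.\tag{2}$$

Since $s\le b$ (Lemma C.1), it suffices to bound $\|W-W^*\|_F^2$.

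We use $\|\cdot\|$ for the Euclidean and spectral norms, and write $\hat w=w/\|w\|$. The letters $c,C$ and all constants hidden in $O(\cdot)$ are absolute.

## 3 Optimization Dynamic

### 3.1 Optimization Setup

**Optimization algorithms.** *Expected-gradient training*, which underlies (1), is $W_{t+1}=W_t-\eta_t\nabla L(W_t,A_t)$. *SGD* is $W_{t+1}=W_t-\eta_t\nabla\hat L(W_t,A_t)$, with the same $X$ in every iteration. The ReLU derivative at zero is taken to be zero.

**Step sizes.** Put $\Lambda=\log(3+\kappa\sqrt r)$, which is $O(1)$ at the usual scale $\kappa=O(r^{-1/2})$. Let $I_t(K)=\mathbf 1\{\|A_tX\|\le\sqrt{s_t}+\sqrt{Kr}\}$. For SGD we use

$$\frac{\eta_t}{b}=\begin{cases}\dfrac{\lambda\, I_t(K)}{2K(s_t+r)},&t<T_0,\\[3mm]\dfrac{I_t(K_0)}{(\sqrt{s_t}+\sqrt{K_0r})^2+r},&t\ge T_0.\end{cases}\tag{3}$$

Here $K_0$ is an absolute constant. The warm-up parameters $K,\lambda,T_0$ are set in Appendix C and do not depend on $\epsilon$. The indicator skips a batch whose aggregated features are unusually large.

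### 3.2 Convergence Results

The proofs are in Appendices B–D.

**Theorem 1** (Convergence with Expected Gradients). *Take any graph, $b$, $\beta$ and sequence of batches, and let $\eta_t=b/s_t$. Almost surely, expected-gradient training satisfies*

$$\|W_T-W^*\|_F^2\le3h\exp(-2^T/5)\qquad\text{for all }T\ge2.$$

*In particular, for $\epsilon\in(0,1)$, we have $L(W_T,A)\le\epsilon$ for every batch $A$ once $T\ge\log_2(5\log(3h/\epsilon))$.*

**Theorem 2** (Convergence of Mini-batch SGD). *Let $\epsilon,\delta\in(0,1)$ and suppose $N\ge C\Lambda^3r$. With probability at least $1-\delta-h2^{1-r}$, SGD with step sizes (3) satisfies $\|W_t-W^*\|_F^2\le\epsilon$ for all $t\ge T$, where*

$$T=O\left(\frac{\log(1/\epsilon)}{\log(1+B/r)}+\log\log\frac3\epsilon+\Big(1+\frac rb\Big)\Lambda^3\log\frac{2h}\delta\right).$$

**Theorem 3** (Lower Bounds for SGD). *Let $r\ge8$, $T\ge1$ and $\delta\in(0,1)$.*

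*(a) Suppose $N\ge T^2b^2(\beta+1)/\delta$. Let $\eta_t$ be any function of $W^*$, $W_0$, the batches, and the features of the nodes used in batches $0,\dots,t$. With probability at least $1-2\delta-2^{1-r}$,*

$$\|W_T-W^*\|_F^2\ge\frac\delta4\Big(1+\frac b{r-4}\Big)^{-T}.$$

*(b) Take any graph, $b$ and $\beta$, and let $T\le r/2-1$. Let each $\eta_t$ be selected in any way from a list of at most $2^r$ numbers that depends only on the batches. With probability at least $1-2^{2-r}$,*

$$\|W_T-W^*\|_F^2\ge\frac14\left[C\Big(1+\frac{\min\{bT,n\}}r\Big)\right]^{-T}.$$

*Remark 3.1.* Both lower bounds cover the rule (3), and part (a) also covers exact line search. Fix $b,\beta,h,\kappa$ and $r\ge C+\log_2h$. For small $\epsilon$, on every graph with $N$ large enough, the optimal number of SGD iterations is

$$\Theta\left(\frac{\log(1/\epsilon)}{\log(1+b/r)}\right).$$

The same holds for the loss $\mathbb E_AL(W,A)$. By (2) and Lemma C.1, this loss is between $1/16$ and $1/2$ times $\|W-W^*\|_F^2$ when $b\le N$. We do not claim that the two lower-order terms in Theorem 2 are optimal.

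*Remark 3.2.* The condition $N\gtrsim r$ cannot be dropped. Take disjoint cliques of size $\beta+1$ and $b=n_{\rm train}=n$. Then $A$ has rank $N$. If $N<r$, every update lies in one uniformly random $N$-dimensional subspace. In expectation, a fraction $1-N/r$ of the initial squared error therefore remains forever.

**Obs. 1: With suitable step sizes, larger batches do not slow convergence under MSE.** The leading term falls like $1/b$ up to $b\approx r$, and only logarithmically afterwards. The fan-out size enters only through $N$. So the factor $b^{5/2}\beta^{-1/2}$ in (1) is not intrinsic to this model.

**Implication for full-graph training.** By Theorem 3(b), full-graph training needs at least of order $\min\{r,\log(1/\epsilon)/\log(2+n/r)\}$ iterations. When $N\ge\sqrt{nr}$, the leading term of Theorem 2 already attains the second quantity at $b=\lceil\sqrt{nr}\rceil$.

## 4 Generalization of Mini-batch Training

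### 4.1 Problem Setup

**Basic setup.** Inference uses the rows $a_i^\star$ of the normalized adjacency matrix of the whole graph. Let $A_{\rm test}$ collect these rows for $n_{\rm test}$ test nodes. Its spectral norm is at most one. Thus, under Theorem 2, the expected test loss is at most $\epsilon/2$. By (A1) below, the realized test loss is at most $(1+3\sqrt{r/n_{\rm test}})^2\epsilon$, outside a further event of probability $e^{-2r}$. Neighbor sampling leaves no residual test error in this model.

**Full-graph labels.** We now let the label of node $i$ be $(W^*X^\top a_i^\star)_+$, while the trained model still sees only $X^\top a_i$. Let

$$\rho_i=\frac{\langle a_i,a_i^\star\rangle}{\|a_i\|\|a_i^\star\|}\in(0,1].$$

Write $\theta_{j,t}$ for the angle between $w_j^*$ and the $j$-th row $w_{j,t}$ of $W_t$.

### 4.2 Generalization Results

The proofs are in Appendix E.

**Theorem 4** (Full-graph Labels with Expected Gradients). *On any graph, run expected-gradient training with $\eta_t=b/s_t$. Suppose $\rho_i\in[\rho_-,\rho_+]$ in every batch. Almost surely,*

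$$\tan(\theta_{j,t}/2)\le(1+\rho_-)^{-t}\tan(\theta_{j,0}/2),\qquad\|w_{j,t+1}/\omega_t-w_j^*\|\le3\theta_{j,t},$$

*where $\omega_t>0$ depends only on batch $t$. If $\rho_+\le1/4$, then also $\tan(\theta_{j,t}/2)\ge(1-2\rho_+)^t\tan(\theta_{j,0}/2)$.*

The factor $\omega_t$ is common to all rows, so it does not change which output is largest. This is why we measure the error by the angle.

**Theorem 5** (Full-graph Labels with SGD). *Let the graph be $d$-regular, with $\beta\ge1$ and $\beta+1\le(d+1)/4$. Let $r\ge C$, $0<\epsilon\le1/100$ and $n_{\rm train}\ge C(bTd)^2$.*

*(a) Let $\kappa^2=1/(r(d+1))$. There are deterministic step sizes for which SGD satisfies $\Pr(\theta_{j,T}^2\le\epsilon)\ge0.9$ for each $j$, provided that*

$$T\ge C\left(\frac{rd}{b\beta\epsilon}+\sqrt{\frac d\beta}\,\log\frac1\epsilon\right).$$

*(b) Let $T\le c\,rd/(b\beta\epsilon)$. Take any estimator that sees only the graph, the $T$ batches, their labels, and the features of the sampled nodes. For some $W^*$, its squared angle to $w_1^*$ exceeds $\epsilon$ with probability at least $1/2$.*

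**Obs. 2: With full-graph labels, the leading term depends on $b$ and $\beta$ only through $b\beta$.** For very large batches, the term $\sqrt{d/\beta}\log(1/\epsilon)$ dominates the upper bound instead. In the setting of Theorem 5, $\rho_i$ has order $\sqrt{\beta/d}$. Theorem 4 then shows, once $\rho_i\le1/4$, that expected-gradient training with $\eta_t=b/s_t$ has exactly this rate.

## 5 Related Work

The closest work is Liu et al. (2026), which builds on the expected-gradient analysis of Awasthi et al. (2021). Both give iteration bounds polynomial in $1/\epsilon$ for ReLU GNNs. Zhang et al. (2020) obtain linear convergence for a GNN with several pooled filters. They use tensor initialization, fresh labeled nodes in every iteration, and of order $(1+d_{\max}^2)r\log n\log(1/\epsilon)$ labels. Li et al. (2021) analyze a modified gradient method that converges up to a statistical error. Chen et al. (2018), Chen and Luss (2018) and Niu et al. (2025) study the bias caused by sampling neighbors.

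Without edges, each row of the model is a single ReLU neuron. Its expected gradient is known (Cho and Saul, 2009; Tian, 2017), and Theorem 1 is an elementary consequence of that formula. Soltanolkotabi (2017) and Kalan et al. (2019) prove linear convergence on $O(r)$ independent samples from a special initialization, the latter in $O((1+r/b)\log(1/\epsilon))$ iterations. Lemma C.2(iii) is a version of their local gradient estimate for dependent rows. From Yehudai and Shamir (2020) we take the idea of keeping the angle away from $\pi$ and using the inputs that activate both student and teacher. Chandrasekher et al. (2023) establish superlinear convergence in related models with fresh independent samples.

Theorem 3(b) uses Gaussian conditioning as in Bolthausen (2014). That a misspecified fit with Gaussian inputs recovers the right direction goes back to Brillinger (1982). Theorem 5 reduces to online learning of a single-index model, studied by Ben Arous et al. (2021).

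## 6 Conclusion

When labels are computed from the sampled neighborhoods, the optimal SGD rate on large sparse graphs is governed by $b/r$. When they depend on omitted neighbors, it is governed by $b\beta/(rd)$. The results concern one layer, Gaussian features and MSE. Theorems 3(a) and 5 require graphs large enough that sampled neighborhoods rarely overlap, and extending them to many epochs remains open.

## Appendix A. Notations and Standard Facts

The loss is a sum over the rows of $W$, so we usually fix one row and drop its index. We write $\Delta=w-w^*$, and $\theta$ for the angle between $w$ and $w^*$. The symbol $\mathbb E_t$ denotes expectation conditional on the history before iteration $t$.

We use the following standard facts; see Wainwright (2019) for background.

**(A1)** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It exceeds its mean by $\ell u$ with probability at most $e^{-u^2/2}$. With Chevet's inequality this gives, for a fixed matrix $H$,

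$$\Pr\big(\|HX\|>\|H\|_F+\|H\|(\sqrt r+u)\big)\le e^{-u^2/2}.$$

**(A2)** A cap of angular radius $\phi\le\pi/2$ in the unit sphere of $\mathbb R^r$ has measure at most $\frac12\sin^{r-1}\phi$. For $\phi=\pi/6$ this bound is $2^{-r}$.

**(A3)** (Freedman, 1975.) Let a martingale start at zero, with increments bounded by $a$ and total conditional variance at most $v$. Its absolute value reaches $x$ with probability at most $2\exp(-x^2/(2v+2ax))$.

**(A4)** (Fano.) For $M$ equally likely hypotheses with pairwise KL divergences at most $D$, every test errs with probability at least $1-(D+\log2)/\log M$.

**(A5)** (Cho and Saul, 2009.) Jointly Gaussian standard variables with correlation $x$ satisfy $2\mathbb E(g_1)_+(g_2)_+=J(x)$, where

$$J(x)=\frac{\sqrt{1-x^2}+(\pi-\arccos x)x}\pi,\qquad J'(x)=1-\frac{\arccos x}\pi.$$

## Appendix B. Proof of the Convergence Theorem with Expected Gradients

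### B.1 Expressions for loss and gradients

We treat both kinds of labels together. Section 3 corresponds to replacing $a_i^\star$ by $a_i$, so that $\rho_i=1$. By (A5), node $i$ has expected loss

$$\tfrac12\|a_i\|^2\|w\|^2+\tfrac12\|a_i^\star\|^2-\|a_i\|\|a_i^\star\|\|w\|J(\rho_i\cos\theta).$$

Put $\psi_i=\arccos(\rho_i\cos\theta)$. The gradient of $\|w\|J(\rho_i\cos\theta)$ is $[\rho_i(\pi-\psi_i)w^*+\sin\psi_i\,\hat w]/\pi$. Hence a step with $\eta=b/s$ maps $w$ to

$$w^+=\sum_i\mu_i\big[\rho_i(\pi-\psi_i)\,w^*+\sin\psi_i\,\hat w\big],\qquad\mu_i=\frac{\|a_i\|\|a_i^\star\|}{\pi s}.\tag{4}$$

### B.2 Proof of Theorem 1

Here (4) reads $w_{t+1}=[(\pi-\theta_t)w^*+\sin\theta_t\,\hat w_t]/\pi$ for every batch. The component of $w_{t+1}$ along $w^*$ is $(\pi-\theta_t+\sin\theta_t\cos\theta_t)/\pi$. This is strictly decreasing in $\theta_t$, equals $1/2$ at $\pi/2$, and vanishes at $\pi$. The orthogonal component has length $\sin^2\theta_t/\pi$.

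Almost surely $\theta_0<\pi$. Hence, for all $t\ge1$, we have $\theta_t<\pi/2$ and

$$\sin\theta_{t+1}\le\tan\theta_{t+1}\le\tfrac2\pi\sin^2\theta_t .$$

By induction, $\frac2\pi\sin\theta_t\le(2/\pi)^{2^{t-1}}$. For $t\ge1$ we also have $\|w_{t+1}-w^*\|\le(\theta_t+\sin\theta_t)/\pi\le\sin\theta_t$. Thus

$$\|w_T-w^*\|^2\le\tfrac{\pi^2}4(2/\pi)^{2^{T-1}}\le3\exp(-2^T/5).$$

Sum over the rows and apply (2). ∎

## Appendix C. Proof of the Convergence Theorem for Mini-batch SGD

### C.1 Expressions for gradients

Write $Z=AX$ and $\gamma=\eta/b$. One step is $w^+=w-2\gamma Z^\top R(Z,w)$, where

$$R(Z,w)=(Zw)_+-\mathbf 1\{Zw>0\}\odot(Zw^*)_+ .$$

Each coordinate of $R$ lies between $0$ and the corresponding coordinate of $Z\Delta$. Therefore $\|R\|\le\|Z\Delta\|$ and $\langle R,Z\Delta\rangle\ge\|R\|^2$. Expanding the square gives

$$\|\Delta^+\|^2\le\|\Delta\|^2-4\gamma(1-\gamma\|Z\|^2)\|R\|^2.\tag{5}$$

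Under (3), $\gamma_t\|Z_t\|^2$ is at most $\lambda\le1/4$ during warm-up and at most $1$ afterwards. In particular, $\|\Delta_t\|$ never increases.

### C.2 Proof of Theorem 2

The following three lemmas are proved in Appendix F. Set $\tau=\mathbb E[s/(s+r)]$.

**Lemma C.1** (Neighbor sampling). *Every batch has $\|A\|\le1$, and hence $s\le b$. A given node belongs to $\bigcup_i\mathcal N_i$ with probability at most $b/N$. Moreover,*

$$\mathbb E\frac1s\le\frac4B,\qquad\tau\ge\frac1{1+4r/B},\qquad\Big\|\mathbb E\frac{A^\top A}{s+r}\Big\|\le\frac{8\tau}N.$$

**Lemma C.2** (Uniform gradient estimates). *There are absolute constants $c_1,\zeta_0\in(0,1)$ and $C_1\ge1$ with the following property. Let $0<\zeta\le\zeta_0$, and let $H$ be a fixed matrix with $\|H\|_F=1$ and $\|H\|^{-2}\ge C_1r\zeta^{-3}$. With probability at least $1-e^{-9r}$, the matrix $Y=HX$ has $\|Y\|\le2$, and for all unit $w^*$ and all $w\ne0$:*

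*(i) $\|2Y^\top(Y\hat w)_+-\hat w\|\le C\zeta$;*

*(ii) if $\cos\theta\ge-0.95$, then $\|R(Y,w)\|\ge c_1\|\Delta\|$;*

*(iii) if $\|\Delta\|\le1$, then $\|2Y^\top R(Y,w)-\Delta\|\le C\max\{\|\Delta\|,\zeta^{2/3}\}^{1/2}\|\Delta\|$.*

**Lemma C.3** (Skipped batches). *Let $N\ge1$, and let $K$ exceed a sufficiently large absolute constant. For a fixed batch, $\Pr_X(I(K)=0)\le e^{-9r}$. With probability at least $1-e^{-9r}$ over $X$,*

$$\mathbb E_A\Big[\frac{\|AX\|^2}{s+r}\big(1-I(K)\big)\Big]\le\frac\tau K.$$

**Proof of Theorem 2.**

*Step 1: Choosing parameters and fixing the features.* Take $K_0\ge2/c_1^2$ large enough for Lemma C.3. Step 5 specifies absolute constants $\varepsilon_0\le1/16$ and $C_0$, which depend only on $K_0$ and Lemma C.2. Choose $C_2,C_3,C_4$ sufficiently large, in this order, and set

$$S=C_2\Lambda,\quad K=C_3\Lambda,\quad\lambda=\frac1{C_4\Lambda\log(2h/\delta)},\quad T_0=\Big\lceil\frac{10SK(1+r/b)}\lambda\Big\rceil,\quad\nu=\frac{\lambda\tau}{2K}.$$

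Then $T_0$ has the order of the last term in the theorem. Since $N\ge r$, Lemma C.1 gives $1/5\le\tau(1+r/b)\le1$. Hence $S\le\nu T_0\le6S$.

There are finitely many possible batches. Stack the matrices $\sqrt{\Pr(A)/(\tau(s+r))}\,A$ vertically to form $H$. Then $\|H\|_F=1$ and $\|H\|^2\le8/N$. Let $z_i$ and $y_k$ denote the rows of $AX$ and $Y=HX$. Every $\varphi$ that is positively homogeneous of degree two satisfies

$$\mathbb E_A\Big[\frac1{s+r}\sum_i\varphi(z_i)\Big]=\tau\sum_k\varphi(y_k).\tag{6}$$

The hypothesis on $N$ lets us apply Lemma C.2 with $\zeta=1/K$. Fix an $X$ for which that lemma holds, and for which Lemma C.3 holds at both $K$ and $K_0$. For $K'\in\{K_0,K\}$ and $\cos\theta\ge-0.95$, equation (6) gives

$$\mathbb E_A\frac{I(K')\|R(Z,w)\|^2}{s+r}\ge\tau\Big(c_1^2-\frac1{K_0}\Big)\|\Delta\|^2\ge\frac{\tau c_1^2}2\|\Delta\|^2.\tag{7}$$

Also fix an initialization with $\cos\theta_0\ge-\sqrt3/2$ and $\|w_0\|\le5\kappa\sqrt r$ in every row. By (A1) and (A2), this excludes probability at most $h(2^{-r}+e^{-8r})$. It implies $\|\Delta_0\|\le e^{3\Lambda}$.

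*Step 2: Controlling the angle during warm-up.* Write $w_{t+1}=w_t-\|w_t\|p_t+q_t$, where

$$p_t=2\gamma_tZ_t^\top(Z_t\hat w_t)_+,\qquad q_t=2\gamma_tZ_t^\top\big(\mathbf 1\{Z_tw_t>0\}\odot(Z_tw^*)_+\big).$$

The label term $q_t$ can be much longer than $w_t$. However, its inner products with $w_t$ and $w^*$ are both nonnegative, and this is all we need from it. For $p_t$, equation (6) and Lemmas C.2(i) and C.3 give

$$\|p_t\|\le2\lambda,\qquad\|\mathbb E_tp_t-\nu\hat w_t\|\le\frac{C\nu}K,\qquad\mathbb E_t\|p_t\|^2\le4\lambda\nu\|Y\hat w_t\|^2\le16\lambda\nu.$$

Let $V_t=-\cos\theta_t$. The two sign conditions imply

$$\|w_{t+1}\|\ge\langle w_{t+1},\hat w_t\rangle\ge\|w_t\|(1-\langle p_t,\hat w_t\rangle)>0,$$

$$-\langle w_{t+1},w^*\rangle\le\|w_t\|(V_t+\langle p_t,w^*\rangle).$$

Dividing, we obtain

$$V_{t+1}\le(V_t+\xi_t)_+,\qquad\xi_t=\frac{\langle p_t,\,w^*+V_t\hat w_t\rangle}{1-\langle p_t,\hat w_t\rangle}.\tag{8}$$

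The vector $w^*+V_t\hat w_t$ is orthogonal to $\hat w_t$ and has norm at most one. The denominator is at least $1/2$, so $\xi_t$ differs from its numerator by at most $2\|p_t\|^2$. Consequently,

$$|\xi_t|\le4\lambda,\qquad|\mathbb E_t\xi_t|\le C\nu(K^{-1}+\lambda),\qquad\mathbb E_t\xi_t^2\le64\lambda\nu.$$

The total absolute drift up to time $T_0$ is at most $CS(K^{-1}+\lambda)\le0.02$. By (A3), the martingale part stays within $0.02$, except with probability $2\exp(-c/(\lambda S))\le\delta/(4h)$. Outside this event, iterating (8) gives

$$V_t\le(V_0)_++2\max_{k\le T_0}\Big|\sum_{l<k}\xi_l\Big|\le\frac{\sqrt3}2+0.08<0.95\qquad(t\le T_0).$$

*Step 3: Reaching a neighborhood of the ground truth.* If $\Delta_t=0$, it stays zero. Otherwise put $D_t=2\gamma_t\|R(Z_t,w_t)\|^2/\|\Delta_t\|^2\in[0,2\lambda]$. By (5), $\|\Delta_{t+1}\|^2\le(1-D_t)\|\Delta_t\|^2$. When $V_t\le0.95$, (7) gives $\mathbb E_tD_t\ge c_1^2\nu$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we then have

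$$\mathbb E_t\|\Delta_{t+1}\|^{1/\lambda}\le\|\Delta_t\|^{1/\lambda}\,\mathbb E_te^{-D_t/(2\lambda)}\le\|\Delta_t\|^{1/\lambda}e^{-c_1^2\nu/(4\lambda)}.$$

By iteration and the choice of $C_2$,

$$\mathbb E\Big[\|\Delta_{T_0}\|^{1/\lambda}\,\mathbf 1\big\{\max_{t<T_0}V_t\le0.95\big\}\Big]\le\big(e^{3\Lambda-c_1^2S/4}\big)^{1/\lambda}\le(\varepsilon_0/e)^{1/\lambda}.$$

Apply Markov's inequality with $e^{-1/\lambda}\le\delta/(4h)$, then Step 2 and a union bound over the rows. With probability at least $1-\delta/2$, all rows satisfy $\|\Delta_{T_0}\|\le\varepsilon_0$. By monotonicity, they satisfy this bound at every later time.

*Step 4: Small batches, $B\le C_0r$.* The hypothesis gives $N>C_0r$, so $B=b$ and $s\le C_0r$. After warm-up,

$$4\gamma(1-\gamma\|Z\|^2)\ge\frac{4r\,I(K_0)}{\big((\sqrt s+\sqrt{K_0r})^2+r\big)^2}\ge\frac{c\,I(K_0)}{s+r}.$$

Since $\|\Delta_t\|<1$, the angle is acute. So (5) and (7) yield $\mathbb E_t\|\Delta_{t+1}\|^2\le(1-c\tau)\|\Delta_t\|^2$. Sum over the rows and apply Markov's inequality. After $C(r/b)\log(2h/(\epsilon\delta))$ further iterations, the squared error is at most $\epsilon$, except with probability $\delta/2$. As $\log(1+b/r)\le b/r$, this is within the stated bound.

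*Step 5: Large batches, $B>C_0r$.* Put $\zeta_1=(16C_1r/B)^{1/3}$. Call a batch *good* if the following hold:

- $s\ge B/16$;
- $I(K_0)=1$;
- $AX/\sqrt s$ satisfies the conclusions of Lemma C.2 with parameter $\zeta_1$.

By Lemma C.1, the first condition fails with probability at most $1/4$. For each fixed batch that satisfies it, the other two fail with probability at most $2e^{-9r}$ over $X$. By Markov's inequality, outside a set of $X$ of probability $8e^{-9r}$, a random batch is good with probability at least $1/2$. Given $X$, these events are independent across iterations.

A good batch has $|\gamma s-1|\le C\sqrt{r/s}\le C\zeta_1$. Lemma C.2(iii) therefore gives an absolute constant $C_*\ge2$ such that every row satisfies

$$\|\Delta^+\|\le C_*\max\{\|\Delta\|,\zeta_1^{2/3}\}^{1/2}\|\Delta\|.$$

Set $\varepsilon_0=C_*^{-4}$. Take $C_0$ large enough that $\zeta_1\le\zeta_0$ and $\zeta_1^{2/3}\le\min\{\varepsilon_0,(r/B)^{1/9}\}$. On a good batch, $x=\log(1/\|\Delta\|)\ge2$ then obeys

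$$x^+\ge x+\tfrac14\min\big\{x,\tfrac19\log(B/r)\big\}.$$

On other batches $x$ does not decrease. To reach $x\ge\frac12\log(h/\epsilon)$, it suffices to see

$$M=O\Big(1+\log\log\frac{3h}\epsilon+\frac{\log(h/\epsilon)}{\log(B/r)}\Big)$$

good batches. By Hoeffding's inequality, $\lceil4M+8\log(2/\delta)\rceil$ iterations contain this many, except with probability $\delta/2$. This is again within the stated bound.

The features and initializations excluded along the way have total probability at most $h(2^{-r}+e^{-8r})+11e^{-9r}\le h2^{1-r}$. ∎

## Appendix D. Proof of the Lower Bounds

We consider the first row. By (A2), $\|\Delta_0\|\ge\sin\theta_0\ge1/2$ except with probability $2^{1-r}$. Condition on such an initialization.

### D.1 Proof of Theorem 3(a)

A batch uses at most $b(\beta+1)$ nodes. By Lemma C.1, two batches share a node with probability at most $b^2(\beta+1)/N$. So all $T$ batches use disjoint node sets, except with probability $\delta$. Condition on such batches.

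Let $Q$ have orthonormal rows spanning the row space of $A_t$. Then $\tilde X=QX$ is a standard Gaussian matrix with at most $b$ rows, independent of the past. Let $\Pi$ be a plane through the origin containing $w_t$ and $w^*$. The gradient has the form $G=\tilde X^\top q$, where $q$ depends on $\tilde X$ only through its restriction to $\Pi$.

If $q=0$, the iterate does not move. Otherwise, $\chi=\|P_{\Pi^\perp}G\|^2/\|q\|^2$ has law $\chi^2_{r-2}$ conditionally on that restriction. Also $|\langle G,\hat\Delta_t\rangle|\le\|q\|\|\tilde X\hat\Delta_t\|$. For every real $\eta$, it follows that

$$\|\Delta_t-\eta G\|^2\ge\|\Delta_t\|^2\Big(1-\frac{\langle G,\hat\Delta_t\rangle^2}{\|G\|^2}\Big)\ge\frac{\|\Delta_t\|^2}{1+\|\tilde X\hat\Delta_t\|^2/\chi}.$$

Since $\mathbb E\chi^{-1}=1/(r-4)$, we obtain

$$\mathbb E_t\|\Delta_{t+1}\|^{-2}\le\Big(1+\frac b{r-4}\Big)\|\Delta_t\|^{-2}.$$

Iterate and apply Markov's inequality. ∎

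### D.2 Proof of Theorem 3(b)

Condition on the batches. Their row spaces span a subspace of dimension at most $m=\min\{bT,n\}$. Let $P$ be the projection onto it. By (A1), $\|PX\|\le\sqrt m+3\sqrt r$ except with probability $e^{-2r}$.

First fix one deterministic sequence of step sizes from the lists. The gradient at time $t$ is $X^\top q_t$, where $q_t$ lies in the range of $P$ and is determined by $Xw_t$ and $Xw^*$. Define

$$\mathcal Q_t=\operatorname{span}(q_0,\dots,q_{t-1}),\quad\mathcal V_t=\operatorname{span}(w_0)+X^\top\mathcal Q_t,\quad\mathcal U_t=\mathcal V_t+\operatorname{span}(w^*).$$

Then $w_t\in\mathcal V_t$. So $\|\Delta_t\|\ge\ell_t:=\operatorname{dist}(w^*,\mathcal V_t)$, and $\ell_0\ge1/2$.

Reveal $X$ in stages, so that at time $t$ we know $X$ on $\mathcal U_t$ and $X^\top$ on $\mathcal Q_t$. Each new observation is a linear measurement chosen from the earlier ones. By induction, $P_{\mathcal Q_t^\perp}XP_{\mathcal U_t^\perp}$ is conditionally a standard Gaussian matrix between these two subspaces.

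If $q_t\in\mathcal Q_t$, then $\ell_{t+1}=\ell_t$, and we set $M_t=1$. Otherwise, let $\bar q$ be the normalized projection of $q_t$ onto $\mathcal Q_t^\perp$. The vector $g_t=P_{\mathcal U_t^\perp}X^\top\bar q$ is conditionally standard Gaussian in dimension $k\ge r-t-2\ge r/2$. We set $M_t=4\|g_t\|^2/r$. The space $\mathcal V_{t+1}$ is obtained by adjoining $X^\top\bar q$ to $\mathcal V_t$, so

$$\ell_{t+1}^2=\ell_t^2\,\frac{\|g_t\|^2}{\|P_{\mathcal V_t^\perp}X^\top\bar q\|^2}.$$

In both cases, on the event bounding $\|PX\|$,

$$\ell_{t+1}^2\ge\ell_t^2\,\frac{rM_t}{4(\sqrt m+3\sqrt r)^2}.\tag{9}$$

Let $a=\lfloor r/8\rfloor\ge r/16$. We have $\mathbb E(\chi_k^2)^{-a}=\prod_{l=1}^a(k-2l)^{-1}\le(4/r)^a$, so $\mathbb E_tM_t^{-a}\le1$. Markov's inequality gives

$$\Pr\Big(\prod_{t<T}M_t\le2^{-32T}\Big)\le2^{-2rT}.$$

A union bound over at most $2^{rT}$ step-size sequences costs probability at most $2^{-r}$. Multiplying the inequalities (9) proves the claim for all these sequences at once. ∎

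## Appendix E. Proof of the Generalization Theorems

**Lemma E.1.** *Let $\theta\in(0,\pi)$ and $k\ge0$. The angle $\theta(k)$ between $\hat w+kw^*$ and $w^*$ satisfies*

$$(1-k)\tan(\theta/2)\le\tan(\theta(k)/2)\le\frac{\tan(\theta/2)}{1+k}.$$

*Proof.* We have $\theta'(k)=-\sin\theta(k)/\|\hat w+kw^*\|$. Hence the derivative of $\log\tan(\theta(k)/2)$ is $-1/\|\hat w+kw^*\|$. Integrate using $1-k\le\|\hat w+kw^*\|\le1+k$. For $k\ge1$ the lower bound is trivial. ∎

### E.1 Proof of Theorem 4

By (4), $w^+$ is a positive multiple of $\hat w+kw^*$, where

$$k=\frac{\sum_i\mu_i\rho_i(\pi-\psi_i)}{\sum_i\mu_i\sin\psi_i}.$$

Since $\pi-\psi\ge\sin\psi$, we have $k\ge\rho_-$. If $|\cos\psi|\le1/4$, then $\pi-\psi\le2\sin\psi$. Thus $k\le2\rho_+$ when $\rho_+\le1/4$. Lemma E.1 now gives both bounds on the angle.

At $\theta=0$, the right side of (4) equals $\omega w^*$, where $\omega=\pi\sum_i\mu_iJ(\rho_i)\ge\sum_i\mu_i$. Each $\psi_i$ is a 1-Lipschitz function of $\theta$, and $\|\hat w-w^*\|\le\theta$. Hence $\|w^+-\omega w^*\|\le3\theta\sum_i\mu_i\le3\theta\omega$. ∎

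### E.2 Proof of Theorem 5

At most $1+d^2$ nodes lie within distance two of a given node. So, with probability at least $0.99$, the $bT$ sampled targets have pairwise disjoint closed neighborhoods. Condition on such batches.

Put $p=(\beta+1)/(d+1)\le1/4$. Every sampled row $a$ then has

$$\|a\|^2=\frac{1+\beta/2}{1+\beta}\in[\tfrac12,1],\qquad\rho^2=\frac{(1+\beta/\sqrt2)^2}{(1+\beta/2)(d+1)}\in[p/2,p].$$

**Part (a).** Rescale by $v=\|a\|\sqrt{d+1}\,w$ and $\gamma_t=\eta_t\|a\|^2$. The iteration becomes

$$v_{t+1}=v_t-\frac{2\gamma_t}b\sum_{i=1}^b\mathbf 1\{\langle g_i,v_t\rangle>0\}\big(\langle g_i,v_t\rangle-y_i\big)g_i.$$

Here $y_i=(\rho\langle g_i,w^*\rangle+\sqrt{1-\rho^2}\,g_i')_+$, and all $g_i\in\mathbb R^r$ and $g_i'\in\mathbb R$ are fresh standard Gaussians. By Appendix B.1, the conditional mean of $v_{t+1}$ is

$$\bar v=\big((1-\gamma_t)\|v_t\|+\gamma_t\alpha'\big)\hat v_t+\gamma_t\alpha w^*,$$

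where $\alpha=\rho(\pi-\psi)/\pi$, $\alpha'=(\sin\psi)/\pi$ and $\psi=\arccos(\rho\cos\theta_t)$. Since $\rho\le1/2$,

$$\rho/3\le\alpha\le1/3,\qquad0<\alpha'\le1/3,\qquad\alpha'+\alpha\cos\theta_t\ge J(-1/2)>1/10.$$

When $\|v_t\|\le3$, independence within the batch gives $\mathbb E_t\|v_{t+1}-\bar v\|^2\le Cr/b$.

Define $U(v)=1-\langle\hat v,w^*\rangle$, with $U(0)=1$, and

$$F(v)=\operatorname{dist}\big(\|v\|,[1/10,2]\big)^2+(U(v)-5/4)_+^2,\qquad\mathcal D=\{F\le1/400\}.$$

On $\mathcal D$ we have $1/20\le\|v\|\le3$ and $U\le3/2$. For $r$ large enough, $F(v_0)=0$ with probability at least $0.99$. Condition on this event.

Let $v_t\in\mathcal D$ and $0\le\gamma_t\le1$. Then $\bar v$ is a positive multiple of $\hat v_t+kw^*$ with $k\ge\gamma_t\rho/9$. Write $U=2x/(1+x)$, where $x=\tan^2(\theta/2)\le3$. Lemma E.1 gives

$$U(\bar v)\le\frac{U(v_t)}{1+k/4}\le(1-\gamma_t\rho/40)\,U(v_t).$$

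Moreover, $\|\bar v\|-(1-\gamma_t)\|v_t\|\in[\gamma_t/10,\gamma_t]$. Together these show $F(\bar v)\le F(v_t)$, so $\bar v\in\mathcal D$.

Within distance $1/40$ of $\mathcal D$, the gradients of $U$ and $F$ are bounded and Lipschitz, with absolute constants. Both functions grow at most quadratically. So each is bounded above everywhere by its linearization at $\bar v$ plus $C\|v-\bar v\|^2$. Taking expectations,

$$\mathbb E_tU(v_{t+1})\le\Big(1-\frac{\gamma_t\rho}{40}\Big)U(v_t)+\frac{C'\gamma_t^2r}b,\qquad\mathbb E_tF(v_{t+1})\le F(v_t)+\frac{C'\gamma_t^2r}b.\tag{10}$$

Choose the step sizes recursively by

$$u_0=2,\qquad\gamma_t=\min\{1,c_2\rho u_tb/r\},\qquad u_{t+1}=(1-\gamma_t\rho/80)\,u_t.$$

For a small absolute $c_2$, we have $C'\gamma_t^2r/b\le10^{-5}(u_t-u_{t+1})$. Apply the second inequality in (10) to the process stopped on leaving $\mathcal D$. It shows that the exit probability is at most $400\cdot2\cdot10^{-5}<0.01$. The first inequality gives, by induction,

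$$\mathbb E\big[U(v_t)\,\mathbf 1\{v_0,\dots,v_t\in\mathcal D\}\big]\le u_t.$$

Finally,

$$u_{t+1}^{-1}\ge u_t^{-1}+\tfrac1{80}\min\{\rho u_t^{-1},\,c_2\rho^2b/r\}.$$

Thus $u_T\le\epsilon/500$ once $T\ge C(\rho^{-1}\log(1/\epsilon)+r/(b\rho^2\epsilon))$, which is the stated condition. Since $\theta^2\le5U$, Markov's inequality adds a failure probability of at most $0.01$. The total failure probability is at most $0.04$.

**Part (b).** Let all rows of $W^*$ equal one unit vector $w^*$. Give the estimator each label before the ReLU is applied, multiplied by $\sqrt{d+1}$. Conditional on the observed features, these values are independent with laws $\mathcal N(\langle z_i,w^*\rangle,1-p)$, where

$$z_i=(d+1)^{-1/2}\sum_{j\in\mathcal N_i}X_j\sim\mathcal N(0,pI).$$

The KL divergence between the observations under $w$ and under $w'$ is therefore

$$\frac{bTp\,\|w-w'\|^2}{2(1-p)}\le bTp\,\|w-w'\|^2.$$

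By volume, the unit ball of $\mathbb R^{r-1}$ contains $2^{r-1}$ points with pairwise distances at least $1/2$. Map them to the sphere by $x\mapsto(5\sqrt\epsilon\,x,\sqrt{1-25\epsilon\|x\|^2})$. The images have pairwise distances in $[2.5\sqrt\epsilon,20\sqrt\epsilon]$.

Draw $w^*$ uniformly from these images. An estimate within angle $\sqrt\epsilon$ of $w^*$ identifies it. By (A4), identification fails with probability at least

$$1-\frac{400\,bTp\,\epsilon+\log2}{(r-1)\log2}\ge\frac34,$$

when $c$ is small and $r$ is large. Including the event that the neighborhoods are disjoint, the average failure probability is at least $0.99\cdot3/4>1/2$. Some choice of $w^*$ attains this average. ∎

## Appendix F. Proof of the Main Lemmas

### F.1 Proof of Lemma C.1

Let $\mathcal N=\bigcup_i\mathcal N_i$. By Cauchy–Schwarz, $(Av)_i^2\le\sum_{j\in\mathcal N_i}v_j^2/(o_j+1)$. Column $j$ has at most $o_j+1$ nonzero entries, so

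$$A^\top A\preceq\operatorname{diag}(\mathbf 1_{\mathcal N})\preceq I.\tag{11}$$

By the definition of $D_\beta$, every node $j$ satisfies

$$\sum_{i_0}\Pr(i_0\text{ is in the batch and }j\in\mathcal N_{i_0})\le b/N.\tag{12}$$

The weights $1/(k_i+1)$, summed over batch nodes $i$ and over $j\in\mathcal N_i$, total $b$. Cauchy–Schwarz therefore gives

$$\frac{b^2}s\le\sum_{i\text{ in batch}}\frac1{k_i+1}\sum_{j\in\mathcal N_i}(o_j+1).$$

Condition on $i_0$ being in the batch and on $\mathcal N_{i_0}$. To bound the $i$-th term, condition also on $i$ being in the batch and on $\mathcal N_i$. Every other training node is then in the batch with probability at most $b/n_{\rm train}$. So the conditional mean of $o_j+1$ is at most $3+b/N$, and

$$\mathbb E\big[1/s\mid i_0\text{ in batch},\ \mathcal N_{i_0}\big]\le3/b+1/N\le4/B.\tag{13}$$

Averaging over $i_0$ gives $\mathbb E[1/s]\le4/B$. Jensen's inequality then gives $\tau=\mathbb E(1+r/s)^{-1}\ge(1+4r/B)^{-1}$.

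Combining (11)–(13) with $\min\{1,b/N\}=B/N$, we get

$$\Big\|\mathbb E\frac{A^\top A}{s+r}\Big\|\le\max_j\mathbb E\frac{\mathbf 1\{j\in\mathcal N\}}{s+r}\le\frac BN\min\Big\{\frac4B,\frac1r\Big\}.$$

The right side multiplied by $1+4r/B$ is at most $8/N$. ∎

### F.2 Proof of Lemma C.2

*A concentration bound.* Let $F:\mathbb R^3\to\mathbb R$ be 3-Lipschitz and positively homogeneous of degree one. For $U\in\mathbb R^{r\times3}$ with $\|U\|_F\le2$, define

$$\Phi(U)=\|F(HXU)\|,\qquad\bar\Phi(U)=\big(\mathbb EF(U^\top g)^2\big)^{1/2},$$

where $F$ acts row by row and $g$ is standard Gaussian. Homogeneity and $\|H\|_F=1$ give $\mathbb E\Phi^2=\bar\Phi^2$. No independence between rows is needed for this.

As a function of $X$, $\Phi(U)$ is $6\|H\|$-Lipschitz. By (A1), $|\mathbb E\Phi-\bar\Phi|\le6\|H\|$, and

$$\Pr\big(|\Phi(U)-\bar\Phi(U)|>\zeta/2\big)\le2\exp(-cC_1r/\zeta).$$

Also by (A1), $\|Y\|\le2$ except with probability $\exp(-cC_1r)$. On that event, $\Phi-\bar\Phi$ is 9-Lipschitz in $U$. Take a union bound over a $\zeta/18$-net of size $(C/\zeta)^{3r}$. For large $C_1$, with probability at least $1-e^{-10r}$ we have $\|Y\|\le2$ and

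$$\sup_{\|U\|_F\le2}|\Phi(U)-\bar\Phi(U)|\le\zeta.\tag{14}$$

Write $\operatorname{clip}(x,a)$ for the projection of $x$ onto $[-a,a]$. Apply (14) to the six functions

$$(x_1)_+\pm x_2,\quad\min\{(x_1)_+,(x_2)_+,|x_3|\},\quad\operatorname{clip}(x_2,(x_1)_+)\pm x_3,\quad(2|x_2|-|x_1|)_+.$$

The total failure probability is at most $6e^{-10r}\le e^{-9r}$. Below, $u$ is an arbitrary unit vector. Parts (ii) and (iii) are trivial when $\Delta=0$, so there we assume $\Delta\ne0$.

*Part (i).* Use the first two functions with $U=(\hat w,u,0)$. By polarization, $\langle(Y\hat w)_+,Yu\rangle$ is within $C\zeta$ of $\mathbb E\langle g,\hat w\rangle_+\langle g,u\rangle=\frac12\langle\hat w,u\rangle$. Take the supremum over $u$.

*Part (ii).* Use the third function with $U=(\hat w,w^*,\hat\Delta)$. On a row $y$ that activates both $w$ and $w^*$, the residual is $\langle y,\Delta\rangle$. On every other row the function vanishes. Hence $\|R(Y,w)\|\ge\|\Delta\|\Phi(U)$.

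The value $\bar\Phi(U)$ depends continuously on the $3\times3$ Gram matrix of $U$, and on nothing else. It is positive on the compact set of correlation matrices with $\langle\hat w,w^*\rangle\ge-0.95$. Call its minimum $2c_1$, and take $\zeta_0=c_1$.

*Part (iii).* Let $\varepsilon=\max\{\|\Delta\|,\zeta^{2/3}\}\le1$. For a row $y$, put $p=\langle y,w^*\rangle$, $q=\langle y,\hat\Delta\rangle$, and

$$f=\operatorname{clip}(q,p_+/\varepsilon),\qquad f_0=(2|q|-|p|/\varepsilon)_+.$$

Consider the three numbers $f$, $q\mathbf 1\{p>0\}$, and the corresponding coordinate of $R(Y,w)/\|\Delta\|$. All three lie between $0$ and $q$, and they coincide when $|p|>\varepsilon|q|$. So any two differ by at most $f_0$.

For a standard Gaussian row, use polar coordinates in a plane containing $w^*$ and $\hat\Delta$. The squared radius has mean two, and the angle $\phi$ is uniform and independent of it. Hence

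$$\mathbb Ef_0^2\le4\,\mathbb E\big[q^2\mathbf 1\{|p|\le2\varepsilon|q|\}\big]\le8\Pr(|\cos\phi|\le2\varepsilon)\le16\varepsilon.$$

Apply (14) to the last three functions with $U=(w^*,\varepsilon\hat\Delta,\varepsilon u)$, and divide by $\varepsilon$. The resulting error is $\zeta/\varepsilon\le\sqrt\varepsilon$. Thus $\|f_0(Y)\|\le5\sqrt\varepsilon$, and polarization gives

$$\big|\langle f(Y),Yu\rangle-\mathbb E[f(g)\langle g,u\rangle]\big|\le C\sqrt\varepsilon.$$

Replace $f(Y)$ by $R(Y,w)/\|\Delta\|$, and $f(g)$ by $q\mathbf 1\{p>0\}$. By Cauchy–Schwarz, each replacement costs at most $C\sqrt\varepsilon$. By the symmetry $g\mapsto-g$,

$$\mathbb E\big[q\mathbf 1\{p>0\}\langle g,u\rangle\big]=\tfrac12\langle\hat\Delta,u\rangle.$$

Taking the supremum over $u$ proves (iii). ∎

### F.3 Proof of Lemma C.3

Fix $A$ and let $K\ge4$. Since $\|A\|\le1$, (A1) gives $\mathbb E_X\|AX\|^4\le C(s+r)^2$ and $\Pr_X(I(K)=0)\le e^{-Kr/8}$. The second bound proves the first claim.

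By Cauchy–Schwarz and Fubini's theorem, the quantity in the second claim has mean at most $Ce^{-Kr/16}$ over $X$. Lemma C.1 gives $\tau\ge1/(5r)$. By Markov's inequality, the failure probability is at most $CKre^{-Kr/16}$. This is at most $e^{-9r}$ once $K$ exceeds an absolute constant. ∎
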